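# ON THE PRICE OF SCANNING IN JUMP DETECTION FOR REGRESSION CURVES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many jump detectors compute a linear criterion at many places and compare it with a threshold. When the tuning is nonrandom, the data sets on which such a detector reports nothing form a convex set. We show that this property alone costs a rate. The design is equally spaced, and the false alarm probability must tend to zero uniformly over curves whose $p$-th derivative has a known Lipschitz constant. Consider one step at an unknown interior location on a flat background. The best convex detector needs a step of order $(\log n/n)^{(p+1)/(2p+3)}$ under Gaussian errors of known variance. It needs order $n^{-(p+1)/(2p+4)}$ when only a bound on the variances of the independent errors is known. In both cases, a two-stage detector attains the rate $n^{-(p+1)/(2p+3)}$, which is optimal even when the location is known. For Gaussian errors, and levels tending to zero at most polynomially fast, we obtain the exact constants. In that setting, if the background near the jump is a polynomial of low degree, the unavoidable multiplicity penalty is determined by the number of rough stretches elsewhere in the curve.

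## KEYWORDS

Convex acceptance region; Detection threshold; Discontinuities; Heavy tails; Local polynomial smoothing; Minimax lower bound; Sample splitting.

2020 Mathematics Subject Classification: 62G08, 62G10

## 1 INTRODUCTION

A reported jump in a regression curve is usually read as evidence that the underlying process changed abruptly. That reading is justified only if a steep but continuous change would rarely produce the same report. It is therefore natural to control false alarms over a whole class of continuous curves, and to ask how small a jump can still be found. This paper answers that question for jumps in well-behaved parts of a curve.

Jump detectors based on differences of one-sided smoothers were developed by Müller (1992), Qiu (1994), Loader (1996), and Qiu and Yandell (1998), among others. Zhang, Su and Qiu (2009) studied the criterion $M_p(x)$, the difference of one-sided local polynomial fits of any order $p$, assuming only two moments of the errors. They obtained the root mean squared error $n^{-(p+1)/(2p+3)}$ at a single point. They also recommended different orders for straight curves, curves that bend sharply in a few places, and curves that bend sharply almost everywhere.

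When the location is unknown, guarantees for scanning procedures carry an extra logarithmic factor (e.g., Spokoiny 1998, Wu and Zhao 2007, Wu and Zhou 2019). Such factors are known to be necessary against worst-case alternatives in closely related problems (Lepski and Tsybakov 2000, Dümbgen and Spokoiny 2001, Bibinger *et al.* 2017). For a general convex class of nuisance signals, Cao *et al.* (2018) constructed affine detectors that come within a logarithmic factor of the known-location benchmark. For a known location, Armstrong and Kolesár (2018) showed that little is gained by directing power towards smooth curves.

How much can be gained by a better order, kernel or bandwidth, and how much by leaving this family? We call a detector *convex* if the data sets on which it reports no jump form a convex set. With false alarms controlled over curves whose $p$-th derivative has a given Lipschitz constant, we reach three conclusions.

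(i) Under Gaussian errors, every convex detector pays the logarithmic factor, even for one step on a flat background.

(ii) If false alarms must be controlled for all errors with a given variance bound, every convex detector loses a power of $n$ on the same steps.

(iii) A two-stage detector avoids both losses. Under Gaussian errors and vanishing levels, it attains the known-location threshold for these steps, including the constant.

Table 1 summarizes the rates. To our knowledge, the two lower bounds for convex detectors and the unknown-location threshold in Theorem 3 are new. The gap depends on the null hypothesis being composite. For a simple Gaussian null, tests with convex acceptance regions form an essentially complete class (Birnbaum 1955).

Table 1: Detection rates for one interior step on a flat background, when both error probabilities must tend to zero.

| Errors | Best convex detector | Best detector |
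|---|---|---|
| Gaussian | $(\log n/n)^{(p+1)/(2p+3)}$ | $n^{-(p+1)/(2p+3)}$ |
| Bounded variance | $n^{-(p+1)/(2p+4)}$ | $n^{-(p+1)/(2p+3)}$ |

Several ingredients are borrowed. Selecting hypotheses on one subsample and testing them on another follows Cox (1975) and Wasserman and Roeder (2009). Refining a preliminary location follows Müller and Song (1997) and Gijbels *et al.* (1999). The linear test built from the nearest null function comes from optimal recovery (Donoho 1994, Armstrong and Kolesár 2018). Lemma 2 is a standard mixture argument, as in Dümbgen and Spokoiny (2001).

Section 2 describes the detectors, and Section 3 gives their properties. Section 4 discusses the polynomial orders. Some remarks conclude the paper in Section 5, and the proofs are in the Appendix.

## 2 Convex Detectors and a Two-Stage Detector

We observe
$$Y_i=f(x_i)+\varepsilon_i,\qquad x_i=i/n,\quad i=1,\ldots,n, \tag{2.1}$$
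under one of the following assumptions, where $\sigma>0$ is known.

**Assumption A:** *The errors are independent $N(0,\sigma^2)$ variables.*

**Assumption B:** *The errors are independent, with mean zero and variances at most $\sigma^2$. Their distributions are otherwise arbitrary and may depend on $n$.*

Fix an integer $p\ge0$ and $L>0$, and put $r=p+1$. Let $\mathcal F$ be the class of functions on $[0,1]$ whose $p$-th derivative is $L$-Lipschitz. Write $H_s(x)=I(x>s)$. We identify a function with its vector of values at the design points, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are Euclidean.

A detector is described by the measurable set $R_n\subset\mathbb R^n$ of data vectors for which it reports at least one jump. It has *level* $\alpha\in(0,1)$ if $P_f(R_n)\le\alpha$ for every $f\in\mathcal F$ and every error distribution allowed. Its *power* at $f\notin\mathcal F$ is $P_f(R_n)$. It is *convex* if the complement of $R_n$ is convex.

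Since $M_p(x)$ is linear in the data, the rule that reports a jump when $|M_p(x)|\ge C_n(x)$ for some $x$ is convex. This holds for all nonrandom orders, kernels, bandwidths and thresholds, even if they vary with $x$. It still holds when any number of such rules are run together. Thresholding the distance from the data to $\mathcal F$, in any norm, also gives a convex detector.

Let $\mathcal T$ be the class of functions on $\mathbb R$ whose $p$-th derivative is 1-Lipschitz, and define
$$a_p=\inf_{\psi\in\mathcal T}\int_{\mathbb R}(H_0-\psi)^2,\qquad h(d)=(d/L)^{1/r},\qquad \nu_n=n^{-r/(2r+1)}.$$
Lemma 1 shows that $0<a_p<\infty$. For $p=0$, the best $\psi$ is a linear ramp and $a_0=1/12$. The solution $d$ of $a_pnd^2h(d)=2\sigma^2\lambda$ is
$$\rho_n(\lambda)=L^{1/(2r+1)}\left(\frac{2\sigma^2\lambda}{a_pn}\right)^{r/(2r+1)}. \tag{2.2}$$

Divide $(0,1]$ into $G_n$ *cells* $U_k=((k-1)\ell,k\ell]$ of length $\ell=1/G_n$, where
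$$G_n=\lfloor n^{1/(2r+1)}/\log^2n\rfloor\ \text{ under Assumption A},\qquad G_n=\lfloor n^{1/(4r+2)}\rfloor\ \text{ under Assumption B}.$$
We take $n$ large enough that $G_n\ge3$. For $2\le k\le G_n-1$, the *block* of $U_k$ is $U_{k-1}\cup U_k\cup U_{k+1}$. The following procedure has a level $\alpha_n$ and three fixed parameters: an order $q\ge0$, an integer $m\ge2$, and a number $b>0$.

<u>Two-Stage Procedure</u>

- **Step 1:** The first subsample consists of the observations whose index is a multiple of $m$. The others form the second subsample.

- **Step 2:** For $2\le k\le G_n-1$, fit polynomials $\widehat P_k^-$ and $\widehat P_k^+$ of degree $q$ by least squares to the first subsample in $U_{k-1}$ and $U_{k+1}$, respectively. Let $\Delta_k$ be the value of $\widehat P_k^+-\widehat P_k^-$ at the center of $U_k$. Flag $U_k$ if
$$|\Delta_k|>T_n:=\nu_n\{\log(1/\alpha_n)\}^{1/4}.$$

- **Step 3:** In each flagged cell, the candidate $z_k$ is the smallest minimizer, over $z$ in the closure of $U_k$, of
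$$\operatorname{sign}(\Delta_k)\sum_{x_i\in U_k,\ x_i\le z}\left\{Y_i-\tfrac12\widehat P_k^-(x_i)-\tfrac12\widehat P_k^+(x_i)\right\}. \tag{2.3}$$
The sum is over the first subsample. Let $\widehat K$ be the number of candidates. If $\widehat K=0$, report nothing.

- **Step 4:** Put $t^2=2\log(\widehat K/\alpha_n)$ under Assumption A and $t^2=\widehat K/\alpha_n$ under Assumption B. Report the candidates that are confirmed at critical value $t>0$, as defined next.

Given $z$ and $t$, set $d=\rho_n(t^2/2)$ and $h=h(d)$, so that
$$a_pnd^2h=\sigma^2t^2. \tag{2.4}$$
Restrict all vectors to the points of the second subsample in $[z-bh,z+bh]$. Let $f^*$ be the projection of $dH_z$ on the closure of the restricted class $\mathcal F$. Define
$$D=\|dH_z-f^*\|,\qquad W=(dH_z-f^*)/D,\qquad B=\langle W,f^*\rangle,$$
with $W=0$ if $D=0$. The point $z$ is *confirmed* if
$$|\langle W,Y\rangle|>B+\sigma t. \tag{2.5}$$

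The class $\mathcal F$ is convex and symmetric, so the projection property gives
$$|\langle W,f\rangle|\le B\ \text{ for all } f\in\mathcal F,\qquad \langle W,dH_z\rangle=B+D. \tag{2.6}$$
For $f\in\mathcal F$, a given point is therefore confirmed with probability at most $e^{-t^2/2}$ under Assumption A, and at most $t^{-2}$ under Assumption B. Conditioning on the first subsample and summing over the candidates shows that the procedure has level $\alpha_n$ in finite samples.

Note that $\Delta_k$ is the criterion $M_q$, with a kernel that vanishes near the origin. The procedure escapes the bounds for convex detectors because the first stage decides where the second is applied.

## 3 Statistical Properties of the Detectors

Call a cell $U_k$, $2\le k\le G_n-1$, *rough* for a function $g$ if no polynomial of degree at most $q$ is within $\nu_n$ of $g$ throughout its block. Let $\mathcal J(N,\kappa,d)$ be the class of functions
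$$f=g+\delta H_s,\qquad s\in[1/4,3/4],\quad |\delta|\ge d,$$
such that

- $g$ has at most $N$ rough cells;
- the cell containing $s$ is not rough for $g$;
- on the block of that cell, $g^{(p)}$ exists and is $\kappa L$-Lipschitz.

The function $g$ may have further jumps elsewhere. The pure steps $\delta H_s$ belong to $\mathcal J(0,0,|\delta|)$. Their average power is denoted by
$$\overline P_n(d)=2\int_{1/4}^{3/4}P_{dH_s}(R_n)\,ds.$$
The exact constants use the following assumption.

**Assumption C:** *$\alpha_n\to0$ and $\log(1/\alpha_n)=O(\log n)$.*

The first two theorems determine what convex detectors can do.

**Theorem 1.** *Suppose that Assumptions A and C hold. Let $\eta\in(0,1)$ and $\lambda_n^*=\log(n^{1/(2r+1)}/\alpha_n)$.*

*(i) If $0<d_n\le(1-\eta)\rho_n(\lambda_n^*)$, then $\overline P_n(d_n)\to0$ for every sequence of convex detectors of level $\alpha_n$.*

*(ii) There are convex detectors of level $\alpha_n$ whose power tends to one uniformly over $\mathcal J(G_n,0,(1+\eta)\rho_n(\lambda_n^*))$.*

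**Theorem 2.** *Suppose that levels are defined under Assumption B.*

*(i) There is a constant $C_p$, depending only on $p$, with the following property. For all $n$, $d>0$ and $\alpha\in(0,1)$, the average power of any convex detector of level $\alpha$, computed under independent $N(0,\sigma^2/2)$ errors, satisfies*
$$\overline P_n(d)\le 11\alpha+C_p\,\frac{\sqrt{n\alpha}\;d^{1+1/r}}{\sigma L^{1/r}}. \tag{3.1}$$
*In particular, $\overline P_n(d_n)\to0$ if $\alpha_n\to0$ and $d_n=O(n^{-r/(2r+2)})$.*

*(ii) If $d_nn^{r/(2r+2)}\to\infty$, there are convex detectors whose level tends to zero and whose power tends to one. The latter convergence is uniform over the error distributions and over the steps $\delta H_s$ with $s\in[1/4,3/4]$ and $|\delta|\ge d_n$.*

In both lower bounds, the detector fails at most locations, on a flat background, with Gaussian errors. The loss comes from guarding against rough curves or heavy tails that are not present. The next two theorems determine what arbitrary detectors can do.

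**Theorem 3.** *Suppose that Assumptions A and C hold. Let $\eta\in(0,1)$, let $0\le N_n\le G_n$ be integers, and put $\lambda_n=\log\{(N_n+1)/\alpha_n\}$.*

*(i) For any detectors of level $\alpha_n$, the infimum of the power over $\mathcal J(N_n,0,(1-\eta)\rho_n(\lambda_n))$ tends to zero, even if $g$ is required to lie in $\mathcal F$. When $N_n=0$, the power at $(1-\eta)\rho_n(\lambda_n)H_s$ tends to zero for every $s\in[1/4,3/4]$.*

*(ii) Let $b$ and $m$ be large enough, depending only on $p$ and $\eta$. For every fixed $\kappa\ge0$, the power of the two-stage procedure tends to one uniformly over $\mathcal J(N_n,\kappa,(1+\kappa+\eta)\rho_n(\lambda_n))$. The procedure uses neither $N_n$ nor $\kappa$.*

**Theorem 4.** *Suppose that levels are defined under Assumption B.*

*(i) If $0<d_n=O(\nu_n)$, any detectors whose level tends to zero have power tending to zero at $d_nH_{1/2}$ under independent $N(0,\sigma^2)$ errors.*

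*(ii) Let $d_n/\nu_n\to\infty$ and $\alpha_n=\max(\nu_n/d_n,1/\log n)$, and let $b$ and $m$ be large enough. For fixed $N$ and $\kappa$, the power of the two-stage procedure tends to one uniformly over $\mathcal J(N,\kappa,d_n)$ and over the error distributions.*

For example, take $p=0$, Gaussian errors, and $\alpha_n\to0$ with $\log(1/\alpha_n)=o(\log n)$. The exact thresholds for a pure step are
$$\left(\frac{8L\sigma^2\log n}{n}\right)^{1/3}\ \text{for convex detectors},\qquad \left(\frac{24L\sigma^2\log(1/\alpha_n)}{n}\right)^{1/3}\ \text{for all detectors}.$$
By the last assertion of Theorem 3(i), knowing the location would not lower the second threshold. Under Assumption B, the corresponding rates are $n^{-1/4}$ and $n^{-1/3}$.

**Remark 3.1.** The requirement that the cell of the jump is not rough cannot be dropped. Under Assumptions A and C, no detector of level $\alpha_n$ has power bounded away from zero over all $g+(1-\eta)\rho_n(\lambda_n^*)H_s$ with $s\in[1/4,3/4]$ and $g\in\mathcal F$ having at most four rough cells. This is proved at the end of Appendix D.

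## 4 Selection of the Polynomial Orders

The two orders play different roles. The order $p$ specifies the continuous curves that must not cause false alarms. The order $q$ determines which parts of a curve count as rough, and it has no effect on the validity of the level.

If $g$ has a bounded derivative of order $q+1$, then on each block it is within $O(\ell^{q+1})$ of a polynomial of degree $q$. This error is $o(\nu_n)$ when $q\ge p+1$ under Assumption A, and when $q\ge2p+2$ under Assumption B. With these orders, a fixed smooth background has no rough cells for large $n$. This gives the following result for several jumps.

**Corollary 4.1.** *Under Assumption B, let $f=g+\sum_{j=1}^J\delta_jH_{s_j}$. Suppose that $J\ge1$, the distinct points $s_j\in[1/4,3/4]$, and $g\in\mathcal F$ are fixed. Let $q\ge2p+2$, let $g^{(q+1)}$ be bounded, and suppose that $d_n=\min_j|\delta_j|$ satisfies $d_n/\nu_n\to\infty$. With the parameters in Theorem 4(ii), the Hausdorff distance between the reported set and $\{s_1,\ldots,s_J\}$ is at most $2\ell$ with probability tending to one.*

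Theorem 3 also gives a precise counterpart of the three kinds of curves distinguished by Zhang, Su and Qiu (2009). Take Gaussian errors, $\kappa=0$, and $\alpha_n\to0$ with $\log(1/\alpha_n)=o(\log n)$. If $\log(N_n+1)/\log G_n\to\beta\in[0,1]$, then the ratio of the optimal threshold to the best convex threshold satisfies
$$\rho_n(\lambda_n)/\rho_n(\lambda_n^*)\to\beta^{\,r/(2r+1)}.$$
Scanning therefore loses an unbounded factor on straight curves and a constant factor when $0<\beta<1$. The best scan loses nothing to first order when most cells may be rough.

## 5 Concluding Remarks

When false alarms are controlled over $\mathcal F$, no nonrandom choice of order, kernel, bandwidth or threshold lets a local polynomial scan detect steps at an unknown location at the pointwise rate $\nu_n$. That rate is attained by letting a local polynomial criterion choose the candidates and testing them on independent observations.

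Theorems 1 and 2 do not cover scans whose bandwidth or threshold is estimated from the same data, since these need not be convex. The two-stage procedure needs $L$ and $\sigma$, and its power has been established for interior level shifts at which the background is smooth. The constant in Theorem 3 is shown to be exact only for $\kappa=0$. Finally, the Gaussian gain grows slowly with $n$, and the cell lengths were chosen to simplify the proofs. We make no claim about the power of the procedure at moderate sample sizes.

## APPENDIX

## A Auxiliary Results

All limits below hold along arbitrary sequences of functions, points and error distributions satisfying the stated conditions, and are therefore uniform. We use two published results.

- (Prékopa 1973.) If $A\subset\mathbb R^n$ is convex and $Z$ is a nondegenerate Gaussian vector, then $y\mapsto P(y+Z\in A)$ is log-concave.
- (Hájek and Rényi 1955.) If $S_j$ are the partial sums of independent centered variables with variances at most $\sigma^2$, then $P(\max_{j\ge j_0}|S_j|/j\ge y)\le2\sigma^2/(j_0y^2)$.

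Put $a_p(b)=\inf_{\psi\in\mathcal T}\int_{-b}^b(H_0-\psi)^2$.

**Lemma 1.** *We have $0<a_p<\infty$, and $a_p(b)\uparrow a_p$ as $b\to\infty$. For each $\eta>0$, there are $b_0>0$ and $\psi\in\mathcal T$ such that $\psi=H_0$ outside $(-b_0,b_0)$ and $\int(H_0-\psi)^2\le(1+\eta)a_p$.*

*Proof.* We first record a compactness property. Let the measures $\mu_k$ on $[-b,b]$ converge weakly to a positive multiple of Lebesgue measure, and let $\psi_k\in\mathcal T$ have $\int\psi_k^2\,d\mu_k$ bounded. Write $\psi_k$ as its Taylor polynomial of degree $p$ at zero plus a remainder. For $j\le p$, the $j$-th derivative of the remainder is bounded by $|x|^{r-j}$. The Gram matrices of $1,x,\ldots,x^p$ under $\mu_k$ have a positive definite limit, so the Taylor coefficients are bounded. By the Arzelà–Ascoli theorem, a subsequence of $\psi_k$ converges locally uniformly on $\mathbb R$ to a member of $\mathcal T$.

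It follows that $a_p(b)$ is attained. It is positive because $H_0$ has a jump. A sufficiently stretched smooth transition from 0 to 1 shows that $a_p<\infty$. A subsequential limit $\psi$ of the minimizers for $b=1,2,\ldots$ satisfies $\int_{-b}^b(H_0-\psi)^2\le\lim_ka_p(k)$ for every $b$. Hence $a_p(b)\uparrow a_p$.

Now take $\phi\in\mathcal T$ such that $u=\phi-H_0$ has $\int u^2\le(1+\eta/2)a_p$. The same Taylor decomposition, applied on unit intervals, shows that $u,u',\ldots,u^{(p)}$ are bounded on $|x|\ge1$. Let $\chi$ be smooth, with $0\le\chi\le1$, equal to 1 on $[-1,1]$ and to 0 outside $(-2,2)$. For $R\ge1$, put $\phi_R=H_0+\chi(\cdot/R)u$. Leibniz's rule gives $|\phi_R^{(r)}|\le1+C/R$ almost everywhere. With $c=(1+C/R)^{1/r}$, the function $\psi=\phi_R(\cdot/c)$ is in $\mathcal T$, and $\int(H_0-\psi)^2\le c\int u^2$. Take $R$ large. ∎

With $\psi$ and $b_0$ from Lemma 1, and $0<d\le Lh^r$, define
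$$u_s(x)=d\,\psi\{(x-s)/h\},\qquad w_s=dH_s-u_s. \tag{A.1}$$
Both $w_s$ and $u_s^{(r)}$ are supported within distance $b_0h$ of $s$. If the points $s_j$ are at least $2b_0h$ apart, then the vectors $w_{s_j}$ are orthogonal and every sum $\sum_j\pm u_{s_j}$ belongs to $\mathcal F$. If $nh\to\infty$, Riemann approximation gives, uniformly in $s$,
$$\|w_s\|^2\le(1+\eta+o(1))\,a_pnd^2h. \tag{A.2}$$

**Lemma 2.** *Under Assumption A, let $\alpha_n\to0$, $K=K_n\ge1$, $\lambda=\log(K/\alpha_n)$ and $\eta\in(0,1)$. Suppose that $w_1,\ldots,w_K$ are orthogonal, with $\|w_j\|^2\le2\sigma^2(1-\eta)\lambda$. If $P_f(R_n)\le\alpha_n$, then $K^{-1}\sum_jP_{f+w_j}(R_n)\to0$.*

*Proof.* Write $P_j=P_{f+w_j}$, $\Lambda_j=dP_j/dP_f$, $\overline\Lambda=K^{-1}\sum_j\Lambda_j$ and $Q=\alpha_n^{\eta/2-1}$. Then
$$K^{-1}\sum_jP_j(R_n)\le Q\alpha_n+\max_jP_j(\overline\Lambda>Q),$$
and $Q\alpha_n\to0$. By orthogonality, $\Lambda_k$ has mean one under $P_j$ for $k\ne j$. Markov's inequality gives
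$$P_j(\overline\Lambda>Q)\le2/Q+P_j(\Lambda_j>KQ/2).$$
Under $P_j$, the variable $\log\Lambda_j$ has mean at most $(1-\eta)\lambda$ and variance at most $2\lambda$. Also, $\log(KQ/2)\ge(1-\eta/2)\lambda-\log2$. Since $Q\to\infty$ and $\lambda\to\infty$, Chebyshev's inequality completes the proof. ∎

**Lemma 3.** *Let $\eta\in(0,1)$ and $c_\eta=\eta^2a_p/100$. All sufficiently large $b$ and $m$, depending only on $p$ and $\eta$, have the following property under either Assumption A or Assumption B. Suppose that $t\to\infty$ and $h\to0$ in (2.4), that $z\in[1/5,4/5]$, and that $f=g+\delta H_s$, where*
$$|z-s|\le c_\eta h,\qquad |\delta|\ge(1+\kappa+\eta)d,$$
*and $g^{(p)}$ is $\kappa L$-Lipschitz on $[z-bh,z+bh]$. Then $z$ is confirmed with probability tending to one.*

*Proof.* Choose $b$ and $m$ with $(1-1/m)a_p(b)>(1-\eta/8)^2a_p$. By (2.4), $nh\to\infty$. Let $\mu_n$ put mass $1/(nh)$ at $(x_i-z)/h$ for each point of the second subsample in the window. Then $\mu_n$ converges weakly to $1-1/m$ times Lebesgue measure on $[-b,b]$, and
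$$\frac{D^2}{nd^2h}=\inf_{\psi\in\mathcal T}\int(H_0-\psi)^2\,d\mu_n.$$
Apply the compactness property in the proof of Lemma 1 to near minimizers. It shows that the lower limit of this expression is at least $(1-1/m)a_p(b)$. Thus $D\ge(1-\eta/8)\sigma t$ for large $n$.

For large $n$, the Cauchy–Schwarz inequality and (2.4) give
$$|\langle W,d(H_s-H_z)\rangle|\le d(n|z-s|+1)^{1/2}\le\eta\sigma t/8.$$
For each $\kappa'>\kappa$, the restriction of $g/\kappa'$ to the window extends to a member of $\mathcal F$ by Taylor polynomials at the endpoints. So (2.6) gives $|\langle W,g\rangle|\le\kappa B$. Therefore
$$|\langle W,f\rangle|\ge\frac{|\delta|}{d}\{B+(1-\eta/4)\sigma t\}-\kappa B\ge B+(1+\eta/2)\sigma t.$$
The variance of $\langle W,Y\rangle$ is at most $\sigma^2$. Hence (2.5) fails with probability at most $4/(\eta t)^2$. ∎

**Lemma 4.** *Under either Assumption A or Assumption B, let $\alpha_n\to0$ and $f=g+\delta H_s\in\mathcal J(N,\kappa,2T_n)$, where $N$ may depend on $n$. With probability tending to one, the cell containing $s$ is flagged, and every flagged cell is rough for $g$ or has $s$ in its block. In particular, $1\le\widehat K\le N+3$. The candidate $z$ from the cell containing $s$ satisfies $n|z-s|=O_P(1+\delta^{-2})$.*

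*Proof.* Since $n\ell\to\infty$, the normalized Gram matrices of the fits in Step 2 converge, uniformly in $k$, to a positive definite matrix. In the variable $(x-k\ell)/\ell$, each coefficient of $\widehat P_k^\pm$ is therefore a linear combination of $O(n\ell)$ observations, with weights $O(1/(n\ell))$.

Let $Z_k$ be the largest absolute value on $U_k$ of the two fits applied to the errors alone. Then $EZ_k^2\le C/(n\ell)$. Under Assumption A, we also have $P(Z_k>y)\le C\exp(-n\ell y^2/C)$. It follows that
$$P\left(\max_kZ_k>T_n/8\right)\to0. \tag{A.3}$$
Under Assumption A, this is because $n\ell\nu_n^2\ge\log^2n$. Under Assumption B, the probability is at most $CG_n^2/(nT_n^2)\le C\{\log(1/\alpha_n)\}^{-1/2}$.

The fits reproduce polynomials of degree $q$. Suppose that $U_k$ is not rough and that $H_s$ takes constant values $H^\pm$ on $U_{k\pm1}$. Outside the event in (A.3), for large $n$,
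$$\sup_{U_k}|\widehat P_k^\pm-g-\delta H^\pm|\le C\nu_n+Z_k\le T_n/4. \tag{A.4}$$
If $s$ is outside the block, then $H^+=H^-$, so $|\Delta_k|\le T_n/2$ and the cell is not flagged. If $s\in U_k$, then $H^-=0$ and $H^+=1$. So $|\Delta_k-\delta|\le T_n/2$, and the cell is flagged with the correct sign.

In the latter case, suppose that $\delta>0$; the other sign is symmetric. By (A.4), the $i$-th term of (2.3) is at most $\varepsilon_i-\delta/4$ when $x_i\le s$, and at least $\varepsilon_i+\delta/4$ when $x_i>s$. The sum at $z$ is no larger than the sum at $s$. Hence, if $j\ge1$ points of the first subsample lie in $(\min(z,s),\max(z,s)]$, the average of their errors is at least $\delta/4$ in absolute value. If $n|z-s|>mj_0$, then $j\ge j_0$. The Hájek–Rényi inequality, applied on each side of $s$, gives
$$P(n|z-s|>mj_0)\le\frac{64\sigma^2}{j_0\delta^2}+o(1),$$
uniformly over integers $j_0\ge1$. ∎

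## B Proof of Theorem 1

(i) Use (A.1) with $d=d_n$ and $h=h\{(1-\eta)\rho_n(\lambda_n^*)\}$. Put $K=\lceil1/(4b_0h)\rceil$. For $y\in[0,2b_0h)$, let
$$s_j=1/4+y+2b_0h(j-1),\qquad j=1,\ldots,K.$$
Assumption C gives $\log(K/\alpha_n)/\lambda_n^*\to1$. Since $(1+\eta)(1-\eta)^{2+1/r}<1-\eta$, inequality (A.2) shows that the vectors $w_{s_j}$ meet the condition of Lemma 2 for large $n$.

Let $\omega_1,\ldots,\omega_K$ be independent uniform signs, and put $f_\omega=\sum_j\omega_ju_{s_j}\in\mathcal F$. For each $\omega$, apply Lemma 2 to $f_\omega$ and the vectors $\omega_jw_{s_j}$. There is a sequence $\epsilon_n\to0$, not depending on $\omega$ or $y$, such that
$$\frac1K\sum_jP_{f_\omega+\omega_jw_{s_j}}(R_n)\le\epsilon_n. \tag{B.1}$$

Write $\theta_j=d_nH_{s_j}$ and $g_j=\sum_{k\ne j}\omega_ku_{s_k}$. When $\omega_j=1$, we have $f_\omega+\omega_jw_{s_j}=\theta_j+g_j$. The function $g_j$ is independent of $\omega_j$, so averaging (B.1) over the signs gives
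$$\frac1K\sum_jE_\omega P_{\theta_j+g_j}(R_n)\le2\epsilon_n.$$

Convexity now removes the background $g_j$. If both $\theta_j+g_j+\varepsilon$ and $\theta_j-g_j+\varepsilon$ lie outside $R_n$, so does their midpoint $\theta_j+\varepsilon$. Thus
$$P_{\theta_j}(R_n)\le P_{\theta_j+g_j}(R_n)+P_{\theta_j-g_j}(R_n).$$
Since $g_j$ and $-g_j$ have the same distribution, $K^{-1}\sum_jP_{\theta_j}(R_n)\le4\epsilon_n$. As $y$ varies, the points $s_j$ cover $[1/4,3/4]$. Integrating over $y$ gives $\overline P_n(d_n)\le16b_0hK\epsilon_n\to0$.

(ii) Take $t^2=2\lambda_n^*$, so that $d=\rho_n(\lambda_n^*)$ and $h\asymp(\log n/n)^{1/(2r+1)}=o(\ell)$. Apply (2.5) at every point of a fixed grid in $[1/4,3/4]$ with spacing $c_\eta h$. This detector is convex. The grid has $O(1/h)=o(n^{1/(2r+1)})$ points, so the level is at most $n^{1/(2r+1)}e^{-\lambda_n^*}=\alpha_n$ for large $n$. For the remaining $n$, report nothing. The window around the grid point nearest to $s$ lies in the block of the cell containing $s$. Lemma 3 with $\kappa=0$ shows that this point is confirmed with probability tending to one. ∎

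## C Proof of Theorem 2

(i) Let $Z$ have independent $N(0,\sigma^2/2)$ coordinates, and put $\pi(y)=P(y+Z\in R_n)$ for $y\in\mathbb R^n$. We may assume that $11\alpha<1$. Fix $\gamma\in(11\alpha,1)$ and define
$$\mathcal C=\{y:\pi(y)<\gamma\}.$$
The function $1-\pi$ is continuous and, by Prékopa's theorem, log-concave. So $\mathcal C$ is open and convex. It contains $\mathcal F$, because $Z$ satisfies Assumption B.

Let $\mu(\gamma)$ be the Lebesgue measure of $\{s\in[1/4,3/4]:\pi(dH_s)\ge\gamma\}$, and suppose that $\mu(\gamma)>0$. Take $\psi$ and $b_0$ from Lemma 1 with $\eta=1$, and put $c_0=\sup|H_0-\psi|$. Use (A.1) with $h=h(2d)$, so that $2u_s\in\mathcal F$. A maximal $2b_0h$-separated subset $\{s_1,\ldots,s_K\}$ of the above set has
$$K\ge\mu(\gamma)/(4b_0h). \tag{C.1}$$

We have $0\in\mathcal C$ and $dH_{s_j}\notin\mathcal C$. By the separating hyperplane theorem, there is $v_j\in\mathbb R^n$ such that
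$$\langle v_j,y\rangle<1=\langle v_j,dH_{s_j}\rangle\qquad\text{for all }y\in\mathcal C. \tag{C.2}$$
Taking $y=2u_{s_j}$ gives $\langle v_j,w_{s_j}\rangle>1/2$.

Each design point lies in at most one of the intervals $(s_j-b_0h,s_j+b_0h)$. If $x_i$ lies in the $j$-th, put $j(i)=j$ and $\beta_i=|v_{j,i}|$. If it lies in none, put $\beta_i=0$. Since $|w_{s_j}|\le c_0d$,
$$\sum_i\beta_i\ge K/(2c_0d). \tag{C.3}$$

Put $\theta=11\alpha/\gamma<1$. We claim that, for every $x>0$,
$$\#\{i:\beta_i\ge x\}\le2\theta/(\sigma x)^2. \tag{C.4}$$
Suppose that this fails for some $x$. Let $\mathcal G=\{i:\beta_i\ge x\}$ and $k=|\mathcal G|\ge1$. Let $\xi_1,\ldots,\xi_n$ be independent of each other and of $Z$. Each takes the values $1/x$ and $-1/x$ with probability $\theta/(2k)$ apiece, and is zero otherwise. Their variance is $\theta/(kx^2)<\sigma^2/2$, so the errors $Z+\xi$ satisfy Assumption B.

For $i\in\mathcal G$, let $E_i$ be the event that

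- $\xi_i$ is nonzero and has the sign of $v_{j(i),i}$;
- $\xi_l=0$ for all other $l\in\mathcal G$;
- $\sum_{l\notin\mathcal G}v_{j(i),l}\,\xi_l\ge0$.

The events $E_i$ are disjoint. By independence and symmetry,
$$P(E_i)\ge\frac{\theta}{2k}\left(1-\frac\theta k\right)^{k-1}\frac12\ge\frac{\theta}{4ek}.$$
On $E_i$, we have $\langle v_{j(i)},\xi\rangle\ge1$, so $\pi(\xi)\ge\gamma$ by (C.2). At $f=0$ with errors $Z+\xi$, the false alarm probability is therefore
$$E\pi(\xi)\ge\frac{\gamma\theta}{4e}=\frac{11\alpha}{4e}>\alpha.$$
This contradiction proves (C.4).

Integrating (C.4) gives
$$\sum_i\beta_i\le\int_0^\infty\min\{n,\,2\theta/(\sigma x)^2\}\,dx=2\sqrt{2\theta n}/\sigma.$$
Together with (C.1) and (C.3), this yields
$$\mu(\gamma)\le16b_0c_0\,\frac{dh}{\sigma}\left(\frac{22n\alpha}{\gamma}\right)^{1/2}.$$
Finally, $\overline P_n(d)=2\int_0^1\mu(\gamma)\,d\gamma$. Use $\mu(\gamma)\le1/2$ for $\gamma\le11\alpha$, and the last display for larger $\gamma$. This proves (3.1).

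(ii) Decreasing $d_n$ if necessary, assume that $d_n\to0$. Put $d=d_n/2$ and $h=h(d)$, and define $t$ by (2.4). Apply (2.5) on a fixed grid in $[1/4,3/4]$ with spacing $c_{1/2}h$. This detector is convex, and its level is
$$O\{1/(ht^2)\}=O\{1/(nd^{2+2/r})\}=o(1).$$
In particular, $t\to\infty$. Lemma 3 with $\eta=1/2$ and $\kappa=0$ gives the assertion about power. ∎

## D Proof of Theorem 3

(i) Use (A.1) with $d=(1-\eta)\rho_n(\lambda_n)$ and $h=h(d)$. Then $nh\to\infty$ and $h=o(\ell)$. Put
$$K=\min\{\lfloor N_n/3\rfloor+1,\ \lfloor G_n/8\rfloor\}.$$
For large $n$, we have $(N_n+1)/10\le K\le N_n+1$, so $\log(K/\alpha_n)/\lambda_n\to1$. Choose $K$ cells in $[1/4,3/4]$ whose indices differ by at least three, and let $s_1,\ldots,s_K$ be their centers. The function $f_0=\sum_ju_{s_j}$ is in $\mathcal F$, and
$$f_0+w_{s_j}=g_j+dH_{s_j},\qquad g_j=\sum_{k\ne j}u_{s_k}\in\mathcal F.$$
The function $g_j$ is constant on every block that contains none of the other $K-1$ chosen cells. It therefore has at most $3(K-1)\le N_n$ rough cells, and it is constant on the block of the cell containing $s_j$. Hence $f_0+w_{s_j}\in\mathcal J(N_n,0,d)$.

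As in Appendix B, inequality (A.2) verifies the condition of Lemma 2. The average power over these $K$ functions thus tends to zero. When $N_n=0$, the same argument applies with $K=1$ and any $s_1\in[1/4,3/4]$.

(ii) Choose $b$ and $m$ as in Lemma 3, with $\eta/2$ in place of $\eta$. Since $r/(2r+1)>1/4$, we have $\rho_n(\lambda_n)/T_n\to\infty$, and Lemma 4 applies. On the event $1\le\widehat K\le N_n+3$, the quantities in Step 4 satisfy
$$t^2\ge2\log(1/\alpha_n)\to\infty,\qquad d\le\rho_n(\lambda_n+\log3)=(1+o(1))\rho_n(\lambda_n),\qquad h=o(\ell).$$
Thus $|\delta|\ge(1+\kappa+\eta/2)d$ and $d\le\min(1,|\delta|)$ for large $n$. By (2.4),
$$nh\ge(\sigma^2t^2/a_p)\max(1,\delta^{-2}).$$
Lemma 4 now shows that the candidate $z$ from the cell containing $s$ satisfies $|z-s|/h\to0$ in probability. Its window lies in the block of that cell, because $h=o(\ell)$.

The quantities $z$ and $t$ depend only on the first subsample. Conditionally on that subsample, Lemma 3 shows that $z$ is confirmed with probability tending to one. ∎

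*Proof of Remark 3.1.* Use (A.1) with $d=(1-\eta)\rho_n(\lambda_n^*)$ and $h=h(d)$. Take $K\asymp1/h$ points $s_j\in[1/4,3/4]$ at spacing $2b_0h$. Lemma 2 with $f=0$ shows that the average power over the functions $w_{s_j}=-u_{s_j}+dH_{s_j}$ tends to zero. The background $-u_{s_j}$ lies in $\mathcal F$. It varies only within two adjacent cells, so it has at most four rough cells. ∎

## E Proofs of Theorem 4 and Corollary 4.1

For part (i) of Theorem 4, suppose that $d_n\le C\nu_n$. Use (A.1) with $d=d_n$ and $h=h(C\nu_n)$. By (A.2), $\|w_{1/2}\|=O(1)$. Apply Lemma 2 with $K=1$ and $f=u_{1/2}$.

For part (ii), we have $1/\alpha_n\le d_n/\nu_n$, so $T_n=o(d_n)$ and Lemma 4 applies. On the event $1\le\widehat K\le N+3$, we have $t^2\asymp1/\alpha_n\to\infty$. Consequently,
$$d=O\{\nu_n\alpha_n^{-r/(2r+1)}\}=o(d_n),\qquad h=O\{(\log n/n)^{1/(2r+1)}\}=o(\ell).$$
For large $n$, it follows that $|\delta|\ge(3/2+\kappa)d$ and $d\le\min(1,|\delta|)$. The rest of the proof of Theorem 3(ii) applies, using Lemma 3 with $\eta=1/2$. So the candidate from the cell containing $s$ is confirmed with probability tending to one. ∎

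For Corollary 4.1, recall from Section 4 that $g$ has no rough cells for large $n$. A cell can then be rough for $f-\delta_jH_{s_j}$ only if its block contains one of the other jumps. Thus $f\in\mathcal J(3J,1,d_n)$, with any $s_j$ in the role of $s$. By the preceding paragraph, a point within $\ell$ of each $s_j$ is reported with probability tending to one. By Lemma 4, with probability tending to one, every flagged cell has a jump in its block. Every reported point is then within $2\ell$ of a jump. ∎

## REFERENCES

Armstrong, T.B., and Kolesár, M. (2018), "Optimal inference in a class of regression models," *Econometrica*, **86**, 655–683.

Bibinger, M., Jirak, M., and Vetter, M. (2017), "Nonparametric change-point analysis of volatility," *The Annals of Statistics*, **45**, 1542–1578.

Birnbaum, A. (1955), "Characterizations of complete classes of tests of some multiparametric hypotheses, with applications to likelihood ratio tests," *The Annals of Mathematical Statistics*, **26**, 21–36.

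Cao, Y., Guigues, V., Juditsky, A., Nemirovski, A., and Xie, Y. (2018), "Change detection via affine and quadratic detectors," *Electronic Journal of Statistics*, **12**, 1–57.

Cox, D.R. (1975), "A note on data-splitting for the evaluation of significance levels," *Biometrika*, **62**, 441–444.

Donoho, D.L. (1994), "Statistical estimation and optimal recovery," *The Annals of Statistics*, **22**, 238–270.

Dümbgen, L., and Spokoiny, V.G. (2001), "Multiscale testing of qualitative hypotheses," *The Annals of Statistics*, **29**, 124–152.

Gijbels, I., Hall, P., and Kneip, A. (1999), "On the estimation of jump points in smooth curves," *Annals of the Institute of Statistical Mathematics*, **51**, 231–251.

Hájek, J., and Rényi, A. (1955), "Generalization of an inequality of Kolmogorov," *Acta Mathematica Academiae Scientiarum Hungaricae*, **6**, 281–283.

Lepski, O.V., and Tsybakov, A.B. (2000), "Asymptotically exact nonparametric hypothesis testing in sup-norm and at a fixed point," *Probability Theory and Related Fields*, **117**, 17–48.

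Loader, C.R. (1996), "Change point estimation using nonparametric regression," *The Annals of Statistics*, **24**, 1667–1678.

Müller, H.G. (1992), "Change-points in nonparametric regression analysis," *The Annals of Statistics*, **20**, 737–761.

Müller, H.G., and Song, K.S. (1997), "Two-stage change-point estimators in smooth regression models," *Statistics and Probability Letters*, **34**, 323–335.

Prékopa, A. (1973), "On logarithmic concave measures and functions," *Acta Scientiarum Mathematicarum (Szeged)*, **34**, 335–343.

Qiu, P. (1994), "Estimation of the number of jumps of the jump regression functions," *Communications in Statistics – Theory and Methods*, **23**, 2141–2155.

Qiu, P., and Yandell, B. (1998), "A local polynomial jump detection algorithm in nonparametric regression," *Technometrics*, **40**, 141–152.

Spokoiny, V.G. (1998), "Estimation of a function with discontinuities via local polynomial fit with an adaptive window choice," *The Annals of Statistics*, **26**, 1356–1378.

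Wasserman, L., and Roeder, K. (2009), "High-dimensional variable selection," *The Annals of Statistics*, **37**, 2178–2201.

Wu, W., and Zhou, Z. (2019), "Multiscale jump testing and estimation under complex temporal dynamics," arXiv:1909.06307.

Wu, W.B., and Zhao, Z. (2007), "Inference of trends in time series," *Journal of the Royal Statistical Society (Series B)*, **69**, 391–410.

Zhang, B., Su, Z., and Qiu, P. (2009), "On jump detection in regression curves using local polynomial kernel estimation," *Pakistan Journal of Statistics*, **25**, 505–528.
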